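# The Depth of Neural Decoders for Source-Coding-Based Millimeter-Wave Channel Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A binary source code can select the beams that measure a sparse mmWave channel, and a ReLU network can decode the measurements. We study how deep this network must be when the code and the network are designed together. We consider noiseless, on-grid channels with $n$ directions and at most $L$ paths. First, $6r+5$ hidden layers of polynomial width discover every path from $O(L^{1+1/(2^r-1)}\log n)$ on/off measurements, however large the ratio between the path gains. Each gain is also estimated to any prescribed relative accuracy. Second, returning the gains exactly takes more depth when the weights are binary fractions. For every on/off design with fewer than $n$ measurements, and at any width, more than $\log_3L$ hidden layers and $\Omega(L\log(n/L))$ measurements are necessary. For $n=L^\alpha$ with fixed $\alpha>1$, one design with polynomial width attains the first bound within a factor $1+o(1)$ and the second within a constant. Shallower fixed-point networks have an explicit error floor.

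**Index Terms**—Millimeter-Wave, Path Discovery, Sparse Recovery, Source Coding, ReLU Networks, Depth Lower Bounds.

## I. Introduction

Large antenna arrays resolve many directions, of which only a few carry a propagation path. Shabara, Ekici and Koksal [1] exploit this sparsity by switching directions on and off according to a binary source code. They prove that the measurements determine the channel. To avoid a search over all supports, they train a ReLU network as the decoder. In their experiments this network is fast, but its estimation error levels off as the SNR grows. No guarantee is given for it.

Two questions follow. ***Can a small network of fixed depth find every path?*** And ***can some choice of code remove its estimation error?*** Both concern depth, which determines the decoding latency on parallel hardware. Our contributions, all for noiseless on-grid channels, are the following.

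- **Path discovery at fixed depth (Theorem 4).** For any $\gamma\in(0,1/2)$, a network of polynomial width and depth $O(\log(1/\gamma))$ finds the support of every $L$-path channel from $O(L^{1+\gamma}\log n)$ measurements. Depth $O(\log\log L)$ suffices with $O(L\log n)$ measurements. No bound on the dynamic range is assumed.
- **Lower bounds for every code (Theorem 6).** If there are fewer measurements than directions, exact decoding needs depth greater than $\log_2L$ with integer weights, and greater than $\log_3L$ with binary-fraction weights. It also needs $\Omega(L\log(n/L))$ measurements. Width is unrestricted.
- **Matching constructions (Theorem 5 and Corollary 6.1).** For $n=L^\alpha$, both depth bounds are attained to first order, with polynomial width and an order-optimal number of measurements.
- **An error floor (Theorem 8).** Shallower fixed-point networks have a worst-case error bounded below in terms of their word length, width and depth. A version of this bound allows an arbitrary rescaling of the output.

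*Notations:* $\sigma(u)=\max(u,0)$ and $[n]=\{1,\dots,n\}$. Logarithms are base 2 unless indicated. A number is *dyadic* if it is an integer divided by a power of two. Implied constants are absolute unless a dependence is stated.

## II. Related Work

**Neural decoders:** Unrolled thresholding [2], [3] reduces the error geometrically with depth. That error is relative to the largest allowed gain, so the guarantee does not cover arbitrarily weak paths at a fixed depth. Bamberger, Heckel and Krahmer [4] show that one hidden layer cannot give scale-invariant sparse recovery from few measurements. They also show that two hidden layers reach error $\varepsilon\|\boldsymbol q\|_2$, but give no bound on the width. Theorem 4 has polynomial width and error $\varepsilon|q_j|$ in each coordinate. Exact networks of polynomial size have recently been derived from polynomial-time optimization algorithms [5]. Our concern is their depth.

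**Sparse graph codes:** Reducing a sparse residual by repeated majority votes is standard in expander-based compressed sensing [6], [7]. We combine this with a schedule modeled on Valiant's parallel algorithm for the maximum [8]. Similar exponents occur in width bounds for networks that compute the maximum [9]. The new step is to carry out each vote in a constant number of ReLU layers, at all signal scales at once. We remove the randomness of this step by Adleman's argument [10], in its form for real inputs [11].

**Exact representation:** The closest lower bounds concern the maximum of $k$ numbers. It needs $\log_2k$ hidden layers with integer weights [12], and $\log_pk$ layers if the prime $p$ divides no denominator of a weight [13]. See also [14] on integer multiples of the maximum. We take the idea of working modulo a prime from [12], [13].

Those proofs use the Newton polytope of a function that is prescribed everywhere. A decoder is prescribed only on a union of low-dimensional cones, and the designer chooses those cones. We therefore use a different invariant, and recover the two bounds above as special cases. Our argument uses two classical tools: a pushforward of piecewise polynomials [15] and subdivision along edges [16]. We prove the versions that we need.

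Dyadic networks nearly attain the bound $\log_3k$ for the maximum [17]. With unrestricted real weights and width, two hidden layers represent every continuous piecewise linear function [18]. A width-independent lower bound must therefore restrict the weights.

## III. Motivating Example

Take $n=D+1$ directions and $D$ beams, where beam $i$ includes directions $1$ and $i+1$:
$$y_i=q_1+q_{i+1},\qquad i\in[D]. \tag{1}$$
If $D\ge4L$, at least three quarters of the measurements equal $q_1$. Decoding amounts to finding this majority value and subtracting it.

An approximate majority is not sufficient for the subtraction. Any error left in $q_1$ appears in all other directions, where it can hide a weaker path. On the other hand, computing the majority by pairwise comparisons takes a depth that grows with $D$.

Our solution uses many shallow networks, *most* of which return the majority exactly on any given input. Each one continues decoding with its own result. We combine their outputs only after all subtractions are complete. At that point a small relative error is harmless.

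## IV. System Model

We adopt the on-grid model of [1], and begin with a single transmit antenna. The angular channel $\boldsymbol q\in\mathbb C^n$ has at most $L$ nonzero entries. A matrix $\boldsymbol G\in\{0,1\}^{m\times n}$ specifies the directions included in each beam, and the measurements are $\boldsymbol y=\boldsymbol G\boldsymbol q$.

Since $\boldsymbol G$ is real, the real and imaginary parts can be decoded separately. We therefore work with the set $\mathcal Q_L$ of real vectors with at most $L$ nonzero entries. Its nonnegative part is $\mathcal Q_L^+$. The constructions assume $4\le L\le n$.

A *network* of depth $d$ is a map
$$\mathcal N=T_{d+1}\circ\sigma\circ T_d\circ\cdots\circ\sigma\circ T_1,\qquad T_i(\boldsymbol u)=\boldsymbol A_i\boldsymbol u+\boldsymbol\beta_i .$$
The entries of the $\boldsymbol A_i$ are its weights, and those of the $\boldsymbol\beta_i$ are its biases. Its width is the size of its largest hidden layer. Values can be carried through a layer by $u=\sigma(u)-\sigma(-u)$. A *$b$-bit network* has all weights and biases in $2^{-b}\mathbb Z\cap[-2^b,2^b]$.

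### A. Problem Formulation

We seek pairs $(\boldsymbol G,\mathcal N)$ with small $m$ and $d$ that satisfy one of two requirements for all $\boldsymbol q\in\mathcal Q_L$:
$$\text{path discovery:}\qquad |\mathcal N(\boldsymbol G\boldsymbol q)_j-q_j|\le\varepsilon|q_j|\quad\text{for all }j, \tag{2}$$
$$\text{exact decoding:}\qquad \mathcal N(\boldsymbol G\boldsymbol q)=\boldsymbol q. \tag{3}$$
Here $0<\varepsilon<1$. Thus (2) implies that the output has exactly the support of $\boldsymbol q$.

## V. Source-Coding-Based Measurements

The code is a stack of stages. A stage consists of maps $h_1,\dots,h_D:[n]\to[B]$. It has one beam for each pair $(t,c)$, which includes the directions $j$ with $h_t(j)=c$. We say that a set $S$ *blocks* $j$ if $h_t(j)\in h_t(S\setminus\{j\})$ for more than $D/4$ values of $t$.

**Lemma 1.** *For integers $1\le k\le s$, there is a stage with $B=128s$ and $D=\lceil32(s/k)\log n\rceil$ in which every set of at most $s$ directions blocks fewer than $k$ directions.*

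See Appendix A for the proof.

Fix $r\ge1$. Put $\ell=\lceil\log L\rceil$ and $a=\lceil\ell/(2^r-1)\rceil$, and define
$$e_i=\min\{\ell,\ a(2^i-1)+i\},\qquad s_i=2^{\ell-e_i}.$$
Let $r'$ be the first index with $e_{r'}=\ell$. Then $r'\le\min\{r,\lceil\log(\ell+1)\rceil\}$, $s_0\ge L$ and $s_{r'}=1$.

For $i\in[r']$, let $\boldsymbol G_i$ be the stage of Lemma 1 with $(s,k)=(s_{i-1},s_i)$, and let $D_i$ be its number of maps. Stack these stages to form $\boldsymbol G$. Since $e_i-2e_{i-1}\le a+2-i$,
$$m=O\Big(\log n\sum_i\frac{s_{i-1}^2}{s_i}\Big)=O(2^{\ell+a}\log n)=O\big(L^{1+1/(2^r-1)}\log n\big). \tag{4}$$
The choice $r=\lceil\log(\ell+1)\rceil$ gives $m=O(L\log n)$.

**Decoding by stages.** We say that a list *agrees on* $x$ if at least three quarters of its entries equal $x$. Start with $\hat{\boldsymbol q}=\boldsymbol0$. In stage $i$, do the following.

1. Compute $\boldsymbol G_i(\boldsymbol q-\hat{\boldsymbol q})$ from the measurements.
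2. For each $j$, list the $D_i$ entries that correspond to beams containing $j$.
3. Apply a voting rule to this list, and add the result to $\hat q_j$.

If the support of the residual $\boldsymbol q-\hat{\boldsymbol q}$ does not block $j$, then the list of $j$ agrees on $q_j-\hat q_j$. Suppose the voting rule returns the agreed value on these lists. Whatever it returns on the other lists, a residual with at most $s_{i-1}$ nonzero entries is replaced by one with fewer than $s_i$. After stage $r'$ the residual is zero.

The same procedure works over $\mathbb F_2$. Hence $\boldsymbol G$ is a lossless binary source code in the sense of [1].

## VI. Measurement Decoding

### A. Voting With ReLU Layers

A shallow network can estimate the distance to the agreed value without knowing that value. For a list $\boldsymbol z\in\mathbb R^D$ with $D\ge2$ and a number $u$, put $\delta_j=|u-z_j|$ and
$$\rho(u)=\sum_{j=1}^D\sigma\Big(D\delta_j-2\sum_{l=1}^D\sigma(\delta_j-\delta_l)\Big). \tag{5}$$
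This uses three hidden layers and integer weights.

**Lemma 2.** *If $\boldsymbol z$ agrees on $x$, then $|u-x|\le\rho(u)\le D^2|u-x|$.*

*Proof.* Let $\delta=|u-x|$. If $z_j=x$, the inner sum in (5) is at most $D\delta/4$. Term $j$ is then at least $D\delta/2\ge\delta$. For any $j$, the inner sum is at least $\frac{3D}4\sigma(\delta_j-\delta)$, so term $j$ is at most $D\delta$. ∎

The next lemma provides the shallow networks described in Section III.

**Lemma 3.** *For all $D\ge2$ and $T\ge1$, there are bias-free networks $F_1,\dots,F_T:\mathbb R^D\to\mathbb R$ of depth $6$ and width $O(D^3)$, with integer weights of magnitude $O(DT)$, that have the following property. If $\boldsymbol z$ agrees on $x$, then $F_t(\boldsymbol z)=x$ for all but at most $D$ values of $t$.*

See Appendix B for the proof.

### B. Path Discovery

**Theorem 4.** *Let $r\ge1$, and let $\boldsymbol G$ be the code of Section V, with $m=O(L^{1+1/(2^r-1)}\log n)$. For every $\varepsilon\in(0,1)$, some bias-free network of depth at most $6r+5$ satisfies (2) for all $\boldsymbol q\in\mathcal Q_L$. Its width is $n^{O(1)}$, independently of $\varepsilon$. Its weights are integers of magnitude at most $n^{O(1)}/\varepsilon$.*

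*Proof.* We proceed in three steps.

*1) A random decoder is usually exact.* Take $T=8r'n\max_iD_i$. For $\boldsymbol t\in[T]^{r'}$, let $\mathcal N_{\boldsymbol t}$ decode by stages, using $F_{t_i}$ as the voting rule in stage $i$. All operations between votes are linear, so its depth is $6r'$.

Fix $\boldsymbol q\in\mathcal Q_L$ and choose $\boldsymbol t$ uniformly. The lists in stage $i$ are determined by $t_1,\dots,t_{i-1}$. By Lemma 3, at most $nD_i$ values of $t_i$ give a wrong vote on some agreeing list. A union bound over the stages gives
$$\mathbb P\big(\mathcal N_{\boldsymbol t}(\boldsymbol G\boldsymbol q)=\boldsymbol q\big)\ge7/8. \tag{6}$$

*2) Polynomially many decoders cover all channels.* For a fixed activation pattern, every pre-activation and output of $\mathcal N_{\boldsymbol t}(\boldsymbol G\boldsymbol q)$ is an integer linear form in $\boldsymbol q$. Its coefficients are bounded by an integer $H_0=n^{O(r')}$ that does not depend on $\boldsymbol t$.

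Group the channels into classes according to the signs of all integer linear forms with coefficients bounded by $H_0+1$. There are $J=(2H_0+3)^n$ such forms. The standard bound on the faces of a hyperplane arrangement gives at most $(2J+1)^n$ classes.

By induction over the layers, each $\mathcal N_{\boldsymbol t}$ has a constant activation pattern on each class. Each coordinate of $\mathcal N_{\boldsymbol t}(\boldsymbol G\boldsymbol q)-\boldsymbol q$ is then one of the $J$ forms. Hence $\mathcal N_{\boldsymbol t}$ is exact either everywhere or nowhere on the class.

Draw $E$ independent values of $\boldsymbol t$. By (6) and Hoeffding's inequality, the probability that fewer than $3E/4$ of the decoders are exact on a given class is at most $e^{-E/32}$. For some $E=O(n^2\log H_0)$, a union bound therefore gives one choice that works for all classes. Run these $E$ decoders in parallel. For every $\boldsymbol q\in\mathcal Q_L$ and every $j$, their $j$th outputs form a list $\boldsymbol z$ that agrees on $x=q_j$.

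*3) Combining the outputs.* Let $\rho$ be the function (5) for this list, and let $\Lambda=\lceil E^2/\varepsilon\rceil$. Define
$$w_i=\sigma\big(\rho(0)-\Lambda\rho(z_i)\big),\qquad P_i=w_1+\dots+w_i,\qquad P_0=0.$$
By Lemma 2, $w_i>0$ implies $|z_i-x|\le\varepsilon|x|$. Also $P_E\ge\rho(0)\ge|x|$, because some $z_i$ equals $x$.

Let $c(u,P)=u-\sigma(u-P)+\sigma(-u-P)$, which clips $u$ to $[-P,P]$. The network outputs
$$\hat x=\sum_{i=1}^E\big[c(z_i,P_i)-c(z_i,P_{i-1})\big].$$
With the $P_i$ held fixed, the $i$th bracket is nondecreasing in $z_i$, and it vanishes identically if $w_i=0$. Replacing every $z_i$ by $x\pm\varepsilon|x|$ makes the sum telescope, so
$$c(x-\varepsilon|x|,P_E)\le\hat x\le c(x+\varepsilon|x|,P_E).$$
Clipping is 1-Lipschitz and $c(x,P_E)=x$. Thus $|\hat x-x|\le\varepsilon|x|$.

This step adds five hidden layers. All sizes and weights are polynomial in $n$, apart from the weight $\Lambda$. ∎

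*Remark.* The network is Lipschitz with constant $n^{O(r)}/\varepsilon$. A measurement error $\boldsymbol e$ therefore adds at most $n^{O(r)}\|\boldsymbol e\|_\infty/\varepsilon$ to the right side of (2). We have not optimized this factor.

### C. Exact Decoding

For part (ii) below we use the following result of [17]: for every integer $c\ge1$, the maximum of $3^c$ numbers is computed by a network with $c+1$ hidden layers and dyadic weights.

**Theorem 5.** *The code of Section V with $m=O(L\log n)$ has exact decoders of width $n^{O(1)}$ with*

*(i) integer weights and depth $\log_2L+O(\log\log L\cdot\log\log n)$;*

*(ii) dyadic weights and depth $(1+1/c)\log_3L+O_c(\log\log L\cdot\log\log n)$, for any fixed integer $c\ge1$.*

*Proof.* If $\boldsymbol z$ agrees on $x$, Lemma 2 gives $z_i-\rho(z_i)\le x$, with equality when $z_i=x$. Therefore
$$x=\max_i\big(z_i-\rho(z_i)\big).$$
Use this voting rule in every stage. A binary tree of maxima takes $\lceil\log_2D_i\rceil$ layers with integer weights. A tree of fan-in $3^c$ takes at most $(1+1/c)\log_3D_i+c+1$ layers with dyadic weights. Computing $\rho$ adds three layers per stage.

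The ratios $s_{i-1}/s_i$ telescope, so $\prod_iD_i\le2L(33\log n)^{r'}$. Since $r'=O(\log\log L)$, summing over the stages gives both bounds. ∎

## VII. Lower Bounds for Every Code

### A. Depth and Number of Measurements

For a prime $p$, let $\mathbb A$ be the ring of rational numbers whose denominators are not divisible by $p$. Integer weights lie in $\mathbb A$ for $p=2$. Dyadic weights, which include all binary fixed-point and floating-point numbers, lie in $\mathbb A$ for $p=3$.

**Theorem 6.** *Let $\boldsymbol G\in\mathbb A^{m\times n}$ with $m<n$, and let $1\le L\le n$. Let $\mathcal N$ have depth $d$, weights in $\mathbb A$, arbitrary real biases and arbitrary width. Suppose that, for some integer $M$ not divisible by $p$,*
$$\mathcal N(\boldsymbol G\boldsymbol q)=M\boldsymbol q$$
*for all $\boldsymbol q\in\mathcal Q_L^+$ in a neighborhood of $\boldsymbol0$. Then*
$$p^d>L\qquad\text{and}\qquad p^m\ge\sum_{i=0}^{\lfloor L/2\rfloor}\binom ni(p-1)^i .$$

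*Proof.* We first remove the biases. Near the origin, a neuron whose pre-activation at $\boldsymbol0$ is positive acts as the identity. One whose pre-activation is negative outputs zero. Subtracting all values at the origin leaves a bias-free network $\mathcal F$ with the same weights, in which every activation is $\sigma$, the identity or zero. Near the origin,
$$\mathcal F(\boldsymbol y)=\mathcal N(\boldsymbol y)-\mathcal N(\boldsymbol0). \tag{7}$$
By homogeneity, $\mathcal F(\boldsymbol G\boldsymbol q)=M\boldsymbol q$ on all of $\mathcal Q_L^+$.

*Measurements.* Let $|S|=L$. On some relatively open subset of the orthant supported on $S$, the activation pattern is constant. There $\mathcal F$ acts as a matrix $\boldsymbol C$ over $\mathbb A$. Hence $\boldsymbol C\boldsymbol G_S=M\boldsymbol I_S$, where the subscript selects columns.

It follows that any $L$ columns of $\boldsymbol G$ are independent modulo $p$. So $\boldsymbol G$ is injective on the vectors of $\mathbb F_p^n$ of weight at most $\lfloor L/2\rfloor$. Counting these vectors gives the second bound.

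*Depth.* Regard the neurons of $\mathcal F$, and the measurements $y_i=(\boldsymbol G\boldsymbol q)_i$, as functions of $\boldsymbol q\in\mathcal Q_L^+$. Let $R_0$ be the ring of functions on $\mathcal Q_L^+$ given by polynomials over $\mathbb A$. Lemma 7 below provides a ring of functions $R\supseteq R_0$ that contains all neurons, and an $R_0$-linear map $\pi:R\to R_0$ with $\pi(1)=1$.

Let $I$ be the ideal of $R$ generated by $p,y_1,\dots,y_m$. We claim that every pre-activation $u$ in layer $i$ satisfies
$$u^{p^{i-1}}\in I. \tag{8}$$
The outputs count as layer $d+1$.

For $i=1$, $u$ is a combination of the measurements, so (8) holds. Assume it for layer $i$. A neuron $h\in\{\sigma(u),u,0\}$ satisfies $h^2=hu$. Since $p^i-1\ge p^{i-1}$,
$$h^{p^i}=h\,u^{p^i-1}\in I.$$
A pre-activation in the next layer has the form $\sum_ka_kh_k$ with $a_k\in\mathbb A$, and
$$\Big(\sum_ka_kh_k\Big)^{p^i}\equiv\sum_ka_k^{p^i}h_k^{p^i}\pmod{pR}.$$
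This proves (8) for layer $i+1$.

Put $K=p^d$. Since $M$ is invertible in $\mathbb A$, (8) gives for each $j$ an identity
$$q_j^K=pf_0+\sum_{i=1}^my_if_i,\qquad f_0,\dots,f_m\in R. \tag{9}$$
The functions $q_j^K$, $p$ and $y_i$ lie in $R_0$. Applying $\pi$ to (9) therefore lets us assume that all $f_i$ are polynomials over $\mathbb A$.

Suppose that $K\le L$. A polynomial that vanishes on $\mathcal Q_L^+$ has no monomial involving $L$ or fewer variables. In particular, it has no monomial of degree $K$. The degree-$K$ part of (9) is thus a formal polynomial identity:
$$q_j^K=pf_0^{(K)}+\sum_{i=1}^my_if_i^{(K-1)},$$
where superscripts denote homogeneous parts.

Since $m<n$, there is a nonzero $\boldsymbol\xi\in\mathbb F_p^n$ with $\boldsymbol G\boldsymbol\xi=\boldsymbol0$. Reduce the identity modulo $p$ and evaluate it at $\boldsymbol\xi$. This gives $\xi_j^K=0$ for every $j$, a contradiction. ∎

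**Lemma 7.** *Let $\boldsymbol G$ have entries in $\mathbb A$. Let $\mathcal F$ be a bias-free network with weights in $\mathbb A$, whose activations are $\sigma$, the identity or zero. There is a ring $R\supseteq R_0$ of real functions on $\mathcal Q_L^+$ that contains every neuron of $\mathcal F(\boldsymbol G\boldsymbol q)$, and there is an $R_0$-linear map $\pi:R\to R_0$ with $\pi(1)=1$.*

See Appendix C for the proof.

**Corollary 6.1.** *Fix $\alpha>1$, and let $n=\lceil L^\alpha\rceil$ and $L\to\infty$. Consider all on/off designs with $m<n$ and their exact decoders. The least depth is*
$$(1+o(1))\log_2L\ \text{ for integer weights},\qquad(1+o(1))\log_3L\ \text{ for dyadic weights}.$$
*In both cases the least number of measurements is $\Theta_\alpha(L\log n)$. These depths and this order of measurements are attained together, at polynomial width.*

*Proof.* Apply Theorem 6 with $M=1$ and $p=2$ or $p=3$. For achievability, use Theorem 5 and let $c$ grow sufficiently slowly. ∎

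*Remark.* For the design (1) with $D=L+1$, every $\boldsymbol q\in\mathcal Q_L^+$ satisfies $q_1=\min_iy_i$. Theorem 6 therefore contains the bounds of [12], [13] quoted in Section II.

### B. Channel Estimation Error

We now bound the error of a shallower network, and allow its output to be multiplied by a real gain $g$.

**Theorem 8.** *Let $\boldsymbol G\in\{0,1\}^{m\times n}$ with $m<n$. Let $\mathcal N$ be a $b$-bit network of depth $d$, where $b,d\ge1$. Let $W$ bound both its width and $m$, and put $H=(4^bW)^{d+1}$. Set $K=3^d$ if $g=1$. For any other real $g$, set $K=\lceil C\log H\rceil^d$, where $C$ is a suitable absolute constant. If $K\le L\le n$, then*
$$\max_{\boldsymbol q\in\mathcal Q_L^+,\ \|\boldsymbol q\|_1\le1}\|g\,\mathcal N(\boldsymbol G\boldsymbol q)-\boldsymbol q\|_\infty\ \ge\ (KH)^{-K-2}.$$

*Proof.* Denote the left side by $\eta$. Multiply the pre-activations in hidden layer $i$ by $2^{bi}$. At $\boldsymbol q=\boldsymbol0$ they are then integers. At any other $\boldsymbol q$ they differ from these integers by at most $(4^bW)^i\|\boldsymbol q\|_1$. Hence (7) holds for $\boldsymbol y=\boldsymbol G\boldsymbol q$ whenever $\|\boldsymbol q\|_1\le1/H$.

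Multiplying every weight of $\mathcal F$ by $2^b$ gives an integer network $\tilde{\mathcal F}=2^{b(d+1)}\mathcal F$. Put $\tilde g=2^{-b(d+1)}g$ and $\eta'=2H\eta$. By (7) and homogeneity,
$$\|\tilde g\tilde{\mathcal F}(\boldsymbol G\boldsymbol q)-\boldsymbol q\|_\infty\le\eta'\|\boldsymbol q\|_1\quad\text{on }\mathcal Q_L^+. \tag{10}$$
We may assume that $\eta'\le1/2$, since otherwise the claim is immediate.

If $g=1$, take $M=2^{b(d+1)}$. Otherwise, let $M$ be the first output of $\tilde{\mathcal F}(\boldsymbol G\boldsymbol q)$ at $\boldsymbol q=(1,0,\dots,0)$. In both cases $M$ is an integer with $|M|\le H$ and $|\tilde gM-1|\le\eta'$. Hence $M\neq0$ and $|\tilde g|\ge1/(2H)$.

There is a prime $p\nmid M$ with $p^d\le K$. For $g=1$, take $p=3$. Otherwise, use Chebyshev's estimate that the product of the primes up to $C\log H$ exceeds $H$.

Apply Theorem 6 with sparsity $K$. It shows that $\tilde{\mathcal F}(\boldsymbol G\boldsymbol q)\ne M\boldsymbol q$ for some $\boldsymbol q\in\mathcal Q_K^+$. Fix $K$ coordinates containing its support, and fix its activation pattern. This defines a closed pointed cone on which $\tilde{\mathcal F}(\boldsymbol G\boldsymbol q)-M\boldsymbol q$ is linear and not identically zero. It is therefore nonzero on an extreme ray.

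The inequalities defining the cone have integer coefficients bounded by $H$. By Cramer's rule, that ray has an integer generator $\boldsymbol v$ with $\|\boldsymbol v\|_1\le K!\,H^{K-1}$. The vector $\tilde{\mathcal F}(\boldsymbol G\boldsymbol v)-M\boldsymbol v$ is integral and nonzero, so (10) gives
$$\frac1{2H}\le|\tilde g|\,\|\tilde{\mathcal F}(\boldsymbol G\boldsymbol v)-M\boldsymbol v\|_\infty\le2\eta'\|\boldsymbol v\|_1 .$$
Thus $\eta\ge1/\big(8H(KH)^K\big)\ge(KH)^{-K-2}$. ∎

Two consequences follow for networks of polynomial width.

- With $b=O(\log n)$, exact decoding needs depth $\Omega(\log L/\log\log n)$, whatever the output gain.
- Fix $r$ and $d=6r+5$. Suppose that $L\ge3^d$, that the code in (4) has $m<n$, and that $b$ exceeds a sufficiently large multiple of $\log n$. By Theorems 4 and 8, the least worst-case error at unit gain, over all on/off designs with $m<n$, is $2^{-\Theta_r(b)}$.

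## VIII. Multiple Transmit and Receive Antennas

With all combinations of precoders and combiners, the measurements are $\boldsymbol Y=\boldsymbol G_r\boldsymbol Q\boldsymbol G_t^T$, as in [1]. Here the subscripts denote receiver and transmitter, and $\boldsymbol Q$ is an $n_r\times n_t$ matrix with at most $L$ nonzero entries. Theorems 6 and 8 apply directly to the matrix $\boldsymbol G_t\otimes\boldsymbol G_r$.

Every column of $\boldsymbol Q\boldsymbol G_t^T$ is $L$-sparse, and so is every row of $\boldsymbol Q$. The decoders of Theorem 5 can therefore be applied first to the columns and then to the rows, and their depths add.

For path discovery, perform both passes inside each random decoder of Theorem 4, with independent indices for the two passes. Multiplying $T$ by the number of columns and rows decoded preserves (6). Steps 2 and 3 then apply unchanged. The resulting network has depth at most $12r+5$ and width $(n_tn_r)^{O(1)}$, and it satisfies (2) for every entry of $\boldsymbol Q$.

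## IX. Conclusion

With a suitable source code, a network of fixed depth and polynomial width discovers all paths of a noiseless on-grid channel from $O(L^{1+\gamma}\log n)$ measurements. Exact gains cost more. With dyadic weights and $n=L^\alpha$, the best depth over all compressive on/off codes is $(1+o(1))\log_3L$.

These results concern the existence of networks, not their training. The polynomial widths are large, and the lower bounds do not apply to the small instance ($L=3$, five hidden layers) simulated in [1]. We have not determined whether the exponent $1/(2^r-1)$ is necessary for path discovery. We also leave open the depth needed for exact decoding at polynomial width with unrestricted real weights.

## Appendix A: Proof of Lemma 1

Choose all values $h_t(j)$ independently and uniformly. Fix sets $S$ and $V$ with $|S|\le s$ and $|V|=k$. For each $t$, reveal the values on $S\setminus V$ first, and then those on $V$ one at a time.

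Call $(j,t)\in V\times[D]$ a *repeat* if $h_t(j)$ equals a previously revealed value of $h_t$. Given the past, this has probability at most $2s/B=1/64$.

Suppose that $S$ blocks every element of $V$. Then more than $kD/4$ pairs $(j,t)\in V\times[D]$ satisfy $h_t(j)\in h_t(S\setminus\{j\})$. If such a pair is not a repeat, then $j$ is the first element to take its value under $h_t$, and a later element of $V$ repeats that value. Hence there are more than $kD/8$ repeats. This event has probability at most
$$(8e/64)^{kD/8}\le2^{-kD/8}\le n^{-4s}.$$
There are at most $(n+1)^sn^k\le n^{3s}$ pairs $(S,V)$. A union bound completes the proof. ∎

## Appendix B: Proof of Lemma 3

Put $U=2DT$ and $\rho_i=\rho(z_i)$. For $t\in[T]$, define
$$v_l=\sum_{h<l}\sigma\big(U\rho_l-(U-t)\rho_h\big),\qquad P_{ij}=2v_i+5v_j+\sum_{i<l<j}\sigma(2\rho_i-4v_l),$$
$$F_t(\boldsymbol z)=z_1+\sum_{i<j}\big[\sigma(z_j-z_i-P_{ij})-\sigma(z_i-z_j-P_{ij})\big].$$
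The quantities $\rho_i$, $v_l$, $P_{ij}$ and $F_t$ are available after three, four, five and six hidden layers, respectively. The bounds on the width and weights follow from the formulas.

Let $\theta=1-t/U$, so that $\theta^D\ge1/2$. For $l\ge2$, let $\mu_l=\min_{h<l}\rho_h$. Call $l$ a *record* if $v_l=0$. Equivalently, $l=1$ or $\rho_l\le\theta\mu_l$.

Put $g_l=U\rho_l-(U-t)\mu_l$, and discard $t$ if $0<g_l<\mu_l$ for some $l\ge2$. Increasing $t$ by one increases $g_l$ by $\mu_l$. Each $l$ therefore discards at most one value of $t$. Fix a value that is not discarded. We need two facts.

**(a)** If $l$ is not a record, then $v_l\ge\max(\mu_l,\rho_l)$. Indeed, $g_l>0$ implies $g_l\ge\mu_l$. Then $U\rho_l=g_l+(U-t)\mu_l\le Ug_l$. Finally, $v_l\ge g_l$.

**(b)** If $i$ is a record, $l>i$, and no record lies strictly between them, then $\mu_l\ge\rho_i/2$. Indeed, $\mu_{i+1}=\rho_i$, and each non-record $h$ has $\mu_{h+1}\ge\theta\mu_h$.

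Let $i<j$ be consecutive records. By (a) and (b), every $l$ between them has $4v_l\ge2\rho_i$. Hence $P_{ij}=0$, and the bracket for $(i,j)$ equals $z_j-z_i$.

For every other pair $i<j$, we have $P_{ij}\ge2\rho_i+v_j$. There are three cases.

- If $i$ is not a record, then $2v_i\ge2\rho_i$ by (a).
- If a record lies strictly between $i$ and $j$, it contributes $2\rho_i$ to $P_{ij}$.
- Otherwise, $i$ is a record, $j$ is not, and no record lies between them. Then $4v_j\ge2\rho_i$ by (a) and (b).

Moreover, $\rho_j\le\rho_i$ if $j$ is a record, and $\rho_j\le v_j$ if it is not. Lemma 2 now gives
$$|z_j-z_i|\le\rho_i+\rho_j\le2\rho_i+v_j\le P_{ij},$$
so the bracket for $(i,j)$ vanishes.

The sum therefore telescopes to $z_l$, where $l$ is the last record. Any index $i$ with $z_i=x$ has $\rho_i=0$ and is a record. The values $\rho_i$ do not increase along the records. Hence $\rho_l=0$, and $z_l=x$ by Lemma 2. ∎

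## Appendix C: Proof of Lemma 7

We use simplicial fans $\Sigma$ whose union is $\mathcal Q_L^+$, with a chosen generator on each ray. A point of a cone has unique coordinates $\lambda_{\boldsymbol v}\ge0$ with respect to its generators. Let $R(\Sigma)$ be the ring of functions on $\mathcal Q_L^+$ that are, on each cone, polynomials over $\mathbb A$ in these coordinates.

Start with the fan $\Sigma_0$ of cones generated by at most $L$ standard basis vectors. Then $R(\Sigma_0)=R_0$, because agreement on common faces forces a monomial to have the same coefficient on every cone that contains its variables.

**Splitting an edge.** An *edge* is a pair of generators $\boldsymbol a,\boldsymbol b$ of a common cone. Add the generator $\boldsymbol a+\boldsymbol b$, and cut every cone that contains both $\boldsymbol a$ and $\boldsymbol b$ along $\lambda_{\boldsymbol a}=\lambda_{\boldsymbol b}$. This gives a simplicial fan $\Sigma'$. The changes of coordinates are invertible over $\mathbb Z$, so $R(\Sigma)\subseteq R(\Sigma')$.

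Let $f\in R(\Sigma')$. On a cone of $\Sigma$ that was not cut, set $\pi f=f$. On a cone that was cut, let $f_1$ and $f_2$ be the polynomials that represent $f$ where $\lambda_{\boldsymbol a}\ge\lambda_{\boldsymbol b}$ and where $\lambda_{\boldsymbol a}\le\lambda_{\boldsymbol b}$, respectively. Set
$$\pi f=f_1+\lambda_{\boldsymbol b}\frac{f_1-f_2}{\lambda_{\boldsymbol a}-\lambda_{\boldsymbol b}}=f_2+\lambda_{\boldsymbol a}\frac{f_1-f_2}{\lambda_{\boldsymbol a}-\lambda_{\boldsymbol b}}. \tag{11}$$
Since $f_1-f_2$ vanishes on the cut, the quotient is a polynomial over $\mathbb A$.

On a face that contains both $\boldsymbol a$ and $\boldsymbol b$, (11) restricts to the same formula for that face. On a face that omits either of them, it restricts to $f$. Hence $\pi f$ is a well-defined element of $R(\Sigma)$. By (11), $\pi$ is $R(\Sigma)$-linear and $\pi(1)=1$.

**Adding a neuron.** Let $u$ be linear on each cone, with values in $\mathbb A$ at the generators. We claim that, after finitely many splits, no edge has $u(\boldsymbol a)>0>u(\boldsymbol b)$. To prove this, we may rescale $u$ so that these values are integers.

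Split an edge with $u(\boldsymbol a)>0>u(\boldsymbol b)$ for which $\Delta=u(\boldsymbol a)-u(\boldsymbol b)$ is largest. Every new edge joins $\boldsymbol c=\boldsymbol a+\boldsymbol b$ to a generator $\boldsymbol w$ of a cone that was cut. If $u(\boldsymbol c)>0>u(\boldsymbol w)$, then $\{\boldsymbol a,\boldsymbol w\}$ was an edge before the split, and
$$u(\boldsymbol c)-u(\boldsymbol w)<u(\boldsymbol a)-u(\boldsymbol w)\le\Delta.$$
The case $u(\boldsymbol c)<0<u(\boldsymbol w)$ is symmetric. Each split thus removes one sign-changing edge with difference $\Delta$, and creates only sign-changing edges with smaller differences. Since $\Delta$ is a positive integer, the process terminates.

On the resulting fan, $\sigma(u)$ is linear on each cone, with coefficients in $\mathbb A$.

Treat all neurons in this way, layer by layer. Functions that are linear on each cone remain so under further splits. Let $R$ be the ring of the final fan, and compose the maps (11) to obtain $\pi:R\to R_0$. ∎
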